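# A Short Proof of Well-Posedness for Convex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kettner and Deng proved that a convex vector optimization problem with finitely many objectives is well-posed whenever all of its weighted-sum problems are well-posed. We give a short proof of this theorem, under the same hypotheses, by separating two convex sets once. The argument also shows that, under these hypotheses alone, the $\epsilon$-weakly efficient sets converge to the weakly efficient set in Hausdorff distance.

**Keywords** Well-posedness · Weakly efficient solution · Separation · Hausdorff distance

## 1 Introduction

In vector optimization one minimizes several objectives at once over a common feasible region. We call the problem a *convex vector optimization problem* (CVOP) if there are finitely many objectives, each a finite convex function on a Euclidean space, and the region is nonempty, closed and convex. Well-posedness asks that feasible points with nearly optimal values lie near the solution set.

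For scalar problems this property is treated at length by Dontchev and Zolezzi [1], and it is natural to try to reduce the vector case to the scalar one. Miglierina, Molho and Rocca [2] compare several notions of vector well-posedness and relate them to scalarization. Crespi, Papalia and Rocca [3] characterize an extended notion for convex problems through linear and nonlinear scalarizations.

Two papers bear directly on this note. Deng [4, Theorem 3.3] showed that a CVOP is well-posed if all its weighted-sum problems are well-posed and the image of its weakly efficient set is closed. Kettner and Deng [5, Theorem 3.2] removed the closedness assumption. Theirs is the only proof known to us in this generality. It first uses a scalarization theorem [6, Theorem 2.1] to attach a weight to each term of a sequence of weakly efficient points. It then passes to a limit weight and shows that the sequence is minimizing for that weight. This last step is the difficult one. It requires epi-convergence of the weighted sums, followed by a long estimate that treats vanishing and nonvanishing weights separately [5, Proposition 3.1 and Lemma A.1].

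We take the limit first and scalarize afterwards. Along a subsequence the objective vectors converge, provided that coordinates are allowed to equal $+\infty$. Separating at this limit produces a single weight that serves the whole subsequence. There is then no sequence of weights to control, so the epi-convergence and the estimate are not needed. The scalarization theorem is not needed either.

The ingredients are classical. Separating the upper image from a translate of the negative orthant is the standard proof of the weighted-sum theorem [7, Chapter 3], and it underlies the theorem of the alternative of Fan, Glicksberg and Hoffman [8]. Limits of objective vectors with infinite coordinates are also a familiar device; see [9, Theorem 3.2] for a recent use with a different purpose. Our contribution is the observation that the classical separation, made at such a limit, proves the whole theorem. As a by-product, we remove an assumption from [5, Corollary 3.3].

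## 2 Preliminaries

Let $X\subset\mathbb{R}^m$ and $F=(f_1,\dots,f_l):\mathbb{R}^m\to\mathbb{R}^l$ be the data of the CVOP

$$(\mathcal P)\qquad \min F(x)\quad\text{subject to } x\in X.$$

For $y,y'\in(-\infty,+\infty]^l$, the notation $y<y'$ means that $y_i<y_i'$ for every $i$, and convergence is understood coordinatewise. With $\mathbf 1=(1,\dots,1)$ and $\epsilon\ge0$, the $\epsilon$-weakly efficient set is

$$W_\epsilon:=\{x\in X:\ \text{no } z\in X \text{ satisfies } F(z)+\epsilon\mathbf 1<F(x)\}.$$

This is the set $\mathrm{WEff}(\epsilon,F,X)$ of [5]. We write $W:=W_0$ for the weakly efficient set.

Let $\Lambda:=\{\lambda\in\mathbb{R}^l_+:\sum_i\lambda_i=1\}$. Each $\lambda\in\Lambda$ gives a weighted-sum problem

$$(\mathcal P(\lambda))\qquad \min \lambda^TF(x)\quad\text{subject to } x\in X,$$

whose infimum we denote by $v(\lambda)$ and whose solution set we denote by $S_\lambda$. Since $F(z)<F(x)$ implies $\lambda^TF(z)<\lambda^TF(x)$, we have $S_\lambda\subset W$.

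The next two definitions are those of [5].

**Definition 2.1** Problem $(\mathcal P(\lambda))$ is *well-posed* if $v(\lambda)$ is finite, $S_\lambda\neq\emptyset$, and every sequence $\{x_n\}\subset X$ satisfies

$$\lambda^TF(x_n)\to v(\lambda)\quad\Longrightarrow\quad \operatorname{dist}(x_n,S_\lambda)\to0.$$

**Definition 2.2** Problem $(\mathcal P)$, with $W\ne\emptyset$, is *well-posed* if every sequence $\{x_n\}\subset X$ satisfies

$$\operatorname{dist}(F(x_n),F(W))\to0\quad\Longrightarrow\quad\operatorname{dist}(x_n,W)\to0.$$

The only result we quote is the elementary separation theorem.

**Proposition 2.1** [10, Theorem 11.3] *If $A,B\subset\mathbb{R}^l$ are nonempty, convex and disjoint, then there is $\lambda\neq0$ such that $\lambda^Ty\le\lambda^Tu$ for all $y\in B$ and $u\in A$.*

## 3 Main Results

We begin with Theorem 3.2 of [5]. Its hypothesis that every $S_\lambda$ be nonempty is contained in Definition 2.1.

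**Theorem 3.1** (Kettner and Deng) *Let $(\mathcal P)$ be a CVOP. If $(\mathcal P(\lambda))$ is well-posed for every $\lambda\in\Lambda$, then $(\mathcal P)$ is well-posed.*

*Proof* Otherwise there are $r>0$ and points $x_n\in X$, $a_n\in W$ with

$$F(x_n)-F(a_n)\to0\qquad\text{and}\qquad \operatorname{dist}(x_n,W)\ge r\ \text{ for all } n.$$

Each $f_i$ is bounded below on $X$, because $v$ is finite at the $i$th coordinate vector. Passing to a subsequence, we may therefore assume that $F(x_n)\to c\in(-\infty,+\infty]^l$. The sets

$$A:=F(X)+\mathbb{R}^l_+,\qquad B:=\{y\in\mathbb{R}^l: y<c\}$$

are nonempty and convex, the first because $X$ and the $f_i$ are convex. They are also disjoint. Indeed, a common point would give $z\in X$ with $F(z)<c$. Since $F(a_n)\to c$, we would have $F(z)<F(a_n)$ for large $n$, contrary to $a_n\in W$.

By Proposition 2.1, there is $\lambda\ne0$ such that

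$$\lambda^Ty\le\lambda^TF(z)\qquad\text{for all } y\in B,\ z\in X.\tag{1}$$

Any coordinate of $y\in B$ can be sent to $-\infty$ within $B$, so $\lambda\in\mathbb{R}^l_+$, and we rescale to get $\lambda\in\Lambda$. Taking the infimum over $z$ in (1) and letting $y$ increase to $c$, we obtain

$$v(\lambda)\ \ge\ \sum_{i:\,\lambda_i>0}\lambda_ic_i\ =\ \lim_{n\to\infty}\lambda^TF(x_n)\ \ge\ v(\lambda).$$

Thus $\lambda^TF(x_n)\to v(\lambda)$. Since $(\mathcal P(\lambda))$ is well-posed and $S_\lambda\subset W$,

$$r\le\operatorname{dist}(x_n,W)\le\operatorname{dist}(x_n,S_\lambda)\to0,$$

a contradiction. $\square$

Unbounded objective values need no separate treatment: if $c_i=+\infty$, then (1) itself forces $\lambda_i=0$. For instance, take $F(s,t)=(s^2,t^2)$ on $X=\mathbb{R}^2$ and the points $(1/n,n)$. Their values tend to $c=(0,+\infty)$, the set $B$ is the half-plane $\{y_1<0\}$, and the separation gives $\lambda=(1,0)$.

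We turn to Hausdorff convergence. For nonempty sets $C\subset C'$, the Hausdorff distance is $\operatorname{Haus}(C,C')=\sup_{x\in C'}\operatorname{dist}(x,C)$. The following statement is obtained in [5, Corollary 3.3] under the additional assumption that

$$\operatorname{Haus}(F(W),F(W_\epsilon))\to0\quad\text{as }\epsilon\downarrow0.\tag{2}$$

**Corollary 3.1** *Let $(\mathcal P)$ be a CVOP. If $(\mathcal P(\lambda))$ is well-posed for every $\lambda\in\Lambda$, then $\operatorname{Haus}(W,W_\epsilon)\to0$ as $\epsilon\downarrow0$.*

*Proof* We have $W\subset W_\epsilon$. If the conclusion fails, there are therefore $r>0$, $\epsilon_n\downarrow0$ and $x_n\in W_{\epsilon_n}$ with $\operatorname{dist}(x_n,W)\ge r$. Apply the proof of Theorem 3.1 to this sequence. The points $a_n$ were used there only to exclude a point $z\in X$ with $F(z)<c$. Such a point is again excluded, since it would satisfy $F(z)+\epsilon_n\mathbf 1<F(x_n)$ for large $n$, contrary to $x_n\in W_{\epsilon_n}$. The rest of the argument is unchanged. $\square$

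The next example shows that (2) does not follow from the other hypotheses, so Corollary 3.1 covers additional problems.

*Example 3.1* Let $X=\mathbb{R}^2$ and $D=\{(s,t):t\ge s^2\}$, and consider the finite convex functions

$$f_1(s,t)=\operatorname{dist}((s,t),D),\qquad f_2(s,t)=\max\{s^2-t,0\}.$$

Both vanish on $D$. Outside $D$ we have $f_2\ge f_1>0$, because $(s,s^2)\in D$. Hence $W=D$ and $F(W)=\{(0,0)\}$. For each $\lambda\in\Lambda$ we have $v(\lambda)=0$, $S_\lambda=D$ and $\lambda^TF\ge\operatorname{dist}(\cdot,S_\lambda)$, so $(\mathcal P(\lambda))$ is well-posed.

Now fix $\epsilon>0$ and put $x_n=(n+\epsilon,n^2)$. Then $f_1(x_n)\le\epsilon$, and since $f_1\ge0$, this gives $x_n\in W_\epsilon$. However, $f_2(x_n)=2n\epsilon+\epsilon^2\to\infty$. Therefore $\operatorname{Haus}(F(W),F(W_\epsilon))=+\infty$ for every $\epsilon>0$, and (2) fails.

## 4 Concluding Remarks

We have derived the well-posedness theorem of Kettner and Deng from one subsequence extraction and one separation. The same argument gives their Hausdorff convergence result without assumption (2).

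Neither proof uses continuity of $F$ or closedness of $X$, and convexity enters only through the set $F(X)+\mathbb{R}^l_+$. Theorem 3.1 and Corollary 3.1 therefore hold, with the same proofs, for any nonempty metric space $X$ and any $F:X\to\mathbb{R}^l$ such that this set is convex and every $(\mathcal P(\lambda))$, $\lambda\in\Lambda$, is well-posed. The argument does rely on having finitely many objectives, ordered coordinatewise.
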